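\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\liml}{\overset{\mathcal L}{\longrightarrow}}
\newcommand{\limp}{\overset{\mathcal P}{\longrightarrow}}

\begin{document}

\title[The Durbin-Watson statistic with proportionally many lags]
{The Durbin-Watson statistic for least squares autoregressions whose order
is proportional to the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

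\begin{abstract}
An autoregression of order $p$ is fitted by ordinary least squares to $n$
observations of a stable Gaussian autoregressive process, where $p/n$ tends to
any $c\in[0,1)$. We obtain the limiting distributions of the partial
autocorrelations, the forecast error, the Durbin-Watson statistic and Durbin's
test for residual autocorrelation. All of them are expressed through a single
function $v(c)$, which does not depend on the process and differs from its
counterpart in classical regression. Durbin's test has the right asymptotic
level whenever $p=o(n)$, and this range cannot be enlarged. We also give a test
whose asymptotic level is right for every $c$. The main tool is a pointwise
estimate, in the frequency domain, for the inverse of the Gram matrix of a
random rectangular Toeplitz matrix.
\end{abstract}

\maketitle

\section{INTRODUCTION}

The statistic of Durbin and Watson \cite{DW} was designed for regressions with
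fixed regressors, and its distribution changes when the regressors are lagged
values of the response \cite{NW}. Durbin \cite{Durbin} constructed tests adapted
to this situation. Bercu and Pro\"ia \cite{BP} determined the asymptotic
behavior of the statistic for a first-order autoregression with autoregressive
noise, and asked for a theory of order $p$. Pro\"ia \cite{Proia} supplied it for
stable processes, while Nielsen \cite{Nielsen} studied tests for residual
autocorrelation without stability. In all these works $p$ is fixed. Growing
orders were considered by Berk \cite{Berk} under the condition $p^3/n\to0$, and
by Jirak \cite{Jirak}, for Yule-Walker estimators, when $p=O(n^a)$ with $a<1/2$.
Such results rest on the closeness of the sample covariance matrix to its mean.
This fails when $p/n\to c>0$. Even for white noise, Onatski and Kargin \cite{OK}
proved that its smallest eigenvalue then tends to zero, however small $c$ may
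be. Empirical formulas are in use for such orders \cite{BW}, but we know of no
limiting distribution for least squares in this regime.

The usual response to correlated residuals is to add lags and test again. It is
therefore important to know how many lags the tests can bear, and what happens
beyond that point. We answer both questions for the stationary process
\begin{equation}\label{AR}
X_k=\theta_1X_{k-1}+\dots+\theta_{p_*}X_{k-p_*}+V_k,\qquad k\in\mathbb Z,
\end{equation}
where $p_*\ge0$ is fixed, $\theta(z)=1-\sum_j\theta_jz^j$ has no zero in
$|z|\le1$, and the $V_k$ are independent $\cN(0,\sigma^2)$. The stationary
Gaussian version of the model of \cite{BP} is the case $p_*=2$. We regress $X_k$
on $X_{k-1},\dots,X_{k-p}$ for $1\le k\le n$, the necessary earlier values being
observed, and we let $p/n\to c\in[0,1)$.

Section 2 contains the estimate on the design matrix which replaces its
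convergence. In Section 3 we prove that the partial autocorrelations are
asymptotically independent and normal, with variance $v(c)/n$ for a universal
function $v$. The residual variance and the forecast error are described by $v$
and by
\begin{equation}\label{SG}
s(c)=\exp\Big(-\int_0^cv(x)\,dx\Big),\qquad
\gamma(c)=\exp\Big(-c-\int_0^cxv(x)\,dx\Big).
\end{equation}
Section 4 gives the limiting distribution of the Durbin-Watson statistic and the
consequences for testing. Section 5 lists what remains open. Appendices A, B and
C contain the proofs for Sections 2, 3 and 4.

\section{ON THE DESIGN MATRIX}

The regression on the lags of $(X_k)$ will be reduced to a regression on the
lags of $(V_k)$. Let $\dT$ be the unit circle and, for $\zeta,\zeta'\in\dT$, set
\[
T=\Big(\frac1{n\sigma^2}\sum_{k=1}^nV_{k-i}V_{k-j}\Big)_{0\le i,j<N},\qquad
K(\zeta,\zeta')=\sum_{0\le i,j<N}(T^{-1})_{ij}\,\zeta^i\,\overline{\zeta'}^{\,j}.
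\]
If $T$ were the identity, $K$ would be the Dirichlet kernel. Although $T$ is far
from the identity, $K$ obeys almost the same bound.

\begin{thm}\label{THMK}
Let $\delta,\veps,k>0$. For $n$ large enough and all $N\le(1-\delta)n$, with
probability at least $1-n^{-k}$, we have $\|T^{-1}\|\le n^\veps$ and
\begin{equation}\label{KER}
|K(\zeta,\zeta')|\le n^\veps\min\Big(N,\frac1{|\zeta-\zeta'|}\Big)
\qquad\text{for all }\zeta,\zeta'\in\dT.
\end{equation}
\end{thm}

\begin{proof} See Appendix A. \end{proof}

\begin{rem}
The proof draws on several known ideas. The matrix $T$ is not Toeplitz but has
bounded displacement rank \cite{FMKL}, which yields a matrix
Christoffel-Darboux identity of de Branges type \cite{dB}. The control of Schur
functions by an entropy is in the spirit of Bessonov and Denisov \cite{BD}. The
plan of proving a small gain of regularity and then improving it by
concentration comes from stochastic homogenization \cite{GNO}.
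\end{rem}

\section{ON THE PARTIAL AUTOCORRELATIONS}

Denote by $\wh\theta_1,\dots,\wh\theta_p$ the least squares coefficients of the
fit of order $p$, and let
\[
\wh\veps_k=X_k-\sum_{j=1}^p\wh\theta_jX_{k-j}\quad(0\le k\le n+1),\qquad
\wh\sigma_n^2=\frac1n\sum_{k=1}^n\wh\veps_k^{\,2}.
\]
Thus $\wh\veps_{n+1}$ is the one-step forecast error. The partial
autocorrelation $\wh\phi_p$ is the cosine of the angle between the residual
vectors of the regressions of $X_k$ and of $X_{k-p}$ on
$X_{k-1},\dots,X_{k-p+1}$, for $1\le k\le n$. Here is our main result.

\begin{thm}\label{THMPHI}
There is a continuous function $v:[0,1)\to(0,\infty)$, independent of the
parameters of \eqref{AR}, with the following property. If $k$ is fixed and
$p_*<p_1<\dots<p_k$ satisfy $p_i/n\to c_i\in[0,1)$, then
\begin{equation}\label{CLTPHI}
\sqrt n\,\big(\wh\phi_{p_1},\dots,\wh\phi_{p_k}\big)\liml
\cN\big(0,\operatorname{diag}(v(c_1),\dots,v(c_k))\big).
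\end{equation}
Moreover, $v(0)=1$ and
\begin{equation}\label{EXP}
\int_0^cv(x)\,dx=c+o(c^2)\qquad\text{as }c\to0.
\end{equation}
\end{thm}

The proof shows that $v=F''$, where $F(c)$ is the limit of
$-n^{-1}\dE\log\det T$ for $N=\lfloor cn\rfloor$ and circular complex Gaussian
noise. The same function governs the residuals.

\begin{thm}\label{THMRES}
Assume that $p>p_*$ and $p/n\to c\in[0,1)$, and evaluate $v,s,\gamma$ at $c$.
Then $\wh\sigma_n^2\limp\sigma^2s$ and
\begin{equation}\label{CLTRES}
\big(\wh\veps_0,\wh\veps_1,\wh\veps_n,\wh\veps_{n+1}\big)\liml
\cN\Big(0,\ \sigma^2s\,(1+cv)
\operatorname{diag}\big(\gamma^{-1},\gamma,\gamma,\gamma^{-1}\big)\Big).
\end{equation}
The convergences \eqref{CLTPHI} and \eqref{CLTRES} hold jointly, with
independent limits.
\end{thm}

\begin{proof} Both theorems are proved in Appendix B. \end{proof}

\begin{rem}
For a Gaussian design with independent rows, the corresponding functions are
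$v=1/(1-c)$ and $s=\gamma=1-c$. By \eqref{EXP}, these values are wrong for an
autoregression. For instance, the usual estimator $n\wh\sigma_n^2/(n-p)$
converges to $\sigma^2(1+c^2/2+o(c^2))$, so it is inconsistent for all small
$c>0$.
\end{rem}

\section{ON THE DURBIN-WATSON STATISTIC}

Throughout this section $p>p_*$, so that the errors of the fitted model are
uncorrelated, and $p/n\to c\in[0,1)$. The Durbin-Watson statistic is
\[
\wh D_n=\frac{\sum_{k=2}^n(\wh\veps_k-\wh\veps_{k-1})^2}
{\sum_{k=1}^n\wh\veps_k^{\,2}}.
\]
The limit $\rho^*=\theta\rho\theta^*$ of the residual autocorrelation in
\cite{BP} is minus the product of the first two partial autocorrelations of the
process. A sample version of this identity holds at every order, up to boundary
terms, and it leads to the following result.

\begin{thm}\label{THMDW}
Let $Z_1,\dots,Z_5$ be independent $\cN(0,1)$ random variables. Then
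\begin{equation}\label{LIMDW}
n\big(\wh D_n-2\big)\liml
2v\,Z_1Z_2+(1+cv)\Big(2Z_3Z_4-\gamma\,(Z_4^2+Z_5^2)\Big).
\end{equation}
\end{thm}

We turn to the two tests of \cite{Durbin}. The $h$-test requires the square root
of $1-n\wh W_n$, where $\wh W_n$ is the least squares estimate of the variance of
$\wh\theta_1$, computed with the divisor $n-p$. The second test uses the
$t$-ratio $\wh t_n$ of $\wh\veps_{k-1}$ in the regression of $\wh\veps_k$ on
$\wh\veps_{k-1},X_{k-1},\dots,X_{k-p}$ for $2\le k\le n$.

\begin{thm}\label{THMT}
We have
\[
1-n\wh W_n\limp-\frac c{1-c}\qquad\text{and}\qquad
\wh t_n^{\,2}\liml(1-c)\,v(c)\,\chi^2,
\]
where $\chi^2$ is a Chi-square variable with one degree of freedom.
\end{thm}

Hence, for $c>0$, the $h$-test is undefined with probability tending to one. The
$t$-test has the nominal asymptotic level for every sequence $p=o(n)$. This range
is sharp, since \eqref{EXP} forces $(1-c)v(c)<1$ for some arbitrarily small $c$.
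The unknown factor can be removed by using the next partial autocorrelations.

\begin{thm}\label{THMF}
For every fixed $k\ge1$ and every $c\in[0,1)$,
\[
\wh F_n=\frac{k\,\wh\phi_{p+1}^{\,2}}
{\wh\phi_{p+2}^{\,2}+\dots+\wh\phi_{p+k+1}^{\,2}}\liml\mathcal F(1,k),
\]
where $\mathcal F(1,k)$ is the Fisher distribution.
\end{thm}

For a significance level $\alpha$, one rejects the absence of residual
autocorrelation when $\wh F_n$ exceeds the $(1-\alpha)$-quantile of
$\mathcal F(1,k)$. Since the limits above are free of the parameters of
\eqref{AR}, one may also calibrate $\wh D_n$ or $\wh t_n^{\,2}$ by simulating
white noise with the same $n$ and $p$.

\begin{proof} The three theorems are proved in Appendix C. \end{proof}

\section{CONCLUSION}

We have obtained the null distributions of the Durbin-Watson statistic and of
Durbin's $t$-test for every limiting ratio $c<1$ of lags to observations.
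Several questions are not settled here. We have no closed form for $v$, and we
have not studied its behavior as $c\to1$. We have assumed that the noise is
Gaussian and that the process is stable and centered. Finally, we have not
computed the power against alternatives whose order grows with $n$.

\appendix

\section{PROOFS OF THE DESIGN MATRIX RESULTS}

\subsection{Notation and tools}

We take $\sigma=1$ and shift time so that the rows are numbered $0,\dots,n-1$.
We fix $\delta\in(0,1/4]$ and assume that $N\le(1-\delta)n$ and that $n$ is
large. Constants $C$ may depend on $\delta$.

It is useful to allow complex noise. For $\tau\in[0,1]$, let $\dP_\tau$ be the
law of $V=\sqrt\tau\,G+\sqrt{1-\tau}\,G'$, where $G$ is real, $G'$ is circular
complex, and they are independent Gaussian white noises of unit variance. The
case of interest is $\dP_1$, whereas $\dP_0$ is invariant under
\begin{equation}\label{ROT}
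V_t\longmapsto e^{i(\alpha t+\alpha')}V_t,\qquad\alpha,\alpha'\in\mathbb R.
\end{equation}
We write $Y\prec a$, or $Y=O_\prec(a)$, if $(\dE|Y|^k)^{1/k}\le n^\veps a$ for
all $k,\veps>0$ and $n$ large, uniformly in $\tau$ and in the other parameters.
An event is \emph{overwhelming} if its complement has probability $O(n^{-k})$ for
every $k$. Such a complement can be ignored when estimating a variable that is
$\prec n^C$.

Integrals over $\dT$ are taken with respect to the uniform probability. The norm
of $L^2(\dT)$ is $\|\cdot\|$, and $[f]_t$ is the Fourier coefficient of $f$ at
$t$. Set
\[
\xi_u(\zeta)=\frac1{\sqrt n}\sum_{-3n\le t<3n}u_t\zeta^t,\qquad\xi=\xi_V,\qquad
\omega(\zeta)=\min\big(n,|1-\zeta|^{-1}\big).
\]
We have $\int\omega\le C\log n$ and $\omega*\omega\le C(\log n)\,\omega$. The
projection onto an interval of $O(n)$ frequencies has a kernel bounded by
$C\omega(\zeta/\zeta')$. Let $\Pi$ be the projection onto the frequencies
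$0,\dots,n-1$, and $P$ the projection onto the space $\cP$ of polynomials of
degree less than $N$. The normalized design matrix is $\Lambda=\Pi\xi P$. Thus
$T=\Lambda^*\Lambda$ on $\cP$, the operator $K=T^{-1}P$ has kernel
$K(\zeta,\zeta')$, and
\[
\la K\varphi,\varphi\ra=\max_{q\in\cP}\frac{|\la q,\varphi\ra|^2}{\|\Lambda q\|^2},
\qquad K(\zeta,\zeta)=\max_{q\in\cP}\frac{|q(\zeta)|^2}{\|\Lambda q\|^2}.
\]

We shall use four standard facts. For a trigonometric polynomial of degree
$O(n)$, Nikolskii's inequality gives $\|f\|_\infty\le Cn^{1/k}\|f\|_{L^k}$, so
pointwise bounds $\prec$ are uniform on $\dT$. In particular
$\|\xi\|_\infty\prec1$. The Toeplitz matrix $\mathsf T_J(w)$ of size $J$ and
symbol $w\ge0$ satisfies Szeg\H o's inequality \cite{GS}
\begin{equation}\label{SZ}
\log\det\mathsf T_J(w)\ge J\int\log w.
\end{equation}
The Gaussian Poincar\'e inequality in $L^k$ \cite{Pisier} shows that
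\begin{equation}\label{POI}
|\nabla Y|\prec a\quad\Longrightarrow\quad Y-\dE Y\prec a.
\end{equation}
Finally, with the Wirtinger derivative $\partial_t=\partial/\partial V_t$,
integration by parts gives
\begin{equation}\label{INT}
\frac d{d\tau}\dE_\tau Y=\frac12\sum_t\dE_\tau\big(\partial_t^2Y+\bar\partial_t^2Y\big).
\end{equation}
We apply these formulas to polynomials in $V$, $\bar V$ and inverse Gram
matrices. This is justified by replacing $T^{-1}$ by $(T+x)^{-1}$ and letting
$x\downarrow0$, thanks to the moments provided by Lemma \ref{LEMMU}.

\subsection{Local invertibility}

\begin{lem}\label{LEMINV}
For every $k$, we have $\dE\big(K(\zeta_0,\zeta_0)/n\big)^k\le C_k$ for $n$
large, uniformly in $\zeta_0\in\dT$ and $\tau$.
\end{lem}

\begin{proof}
Let $m$ be a large integer, $\bar m=\min(m,n)$ and $y\in\dT$. Let $E(y,m)$ be the
event that there exist $q\in\cP$ and $y'\in\dT$ with $|y'-y|\le1/n$ and
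\[
|q(y')|=\sqrt n,\qquad|q(\zeta)|\le\sqrt n\,(1+n|\zeta-y'|)\ \text{ on }\dT,\qquad
\|\Lambda q\|\le e^{-m}.
\]
We shall prove that
\begin{equation}\label{EYM}
\dP(E(y,m))\le\exp(-m\bar m/C).
\end{equation}
This is enough. Indeed, suppose that
$\|\Lambda q\|<e^{-m}|q(\zeta_0)|/\sqrt n$. Let $y'$ maximize
$|q(y')|/(1+n|y'-\zeta_0|)$, and normalize $q$ by $|q(y')|=\sqrt n$. We see that
$E(\zeta_0e^{ij/n},m_j)$ occurs for some $|j|\le\pi n$, where
$m_j=\lfloor m+\log(1+|j|)\rfloor-2$. Summing \eqref{EYM} over $j$ gives
$\dP(K(\zeta_0,\zeta_0)>ne^{2m})\le e^{-3km}$ once $m$ and $n$ are large in terms
of $k$.

\smallskip\noindent\emph{Step 1: localization.}
Multiply $q$ by
\[
\chi(\zeta)=\Big(\frac1d\sum_{j=0}^{d-1}(\zeta/y')^j\Big)^{2m},\qquad
d=\Big\lceil\frac{\delta n}{8m}\Big\rceil.
\]
This polynomial has degree at most $\delta n/4$, and
$|\chi(\zeta)|\le\min\big(1,16m/(\delta n|\zeta-y'|)\big)^{2m}$. In the rest of
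this proof, $\Lambda$ retains only the $n'$ rows $\delta n/4\le t<n$ and acts on
polynomials of degree less than $N'$, the first odd integer above
$(1-3\delta/4)n$. Then $n/2\le N'\le(1-\delta/2)n'$ and
$\|\Lambda(\chi q)\|\le e^{-m}$. Put
\[
w(\zeta)=1+n\operatorname{dist}(\zeta,\{y,\bar y\}),\qquad R=64m/\delta.
\]
We have $\|\chi q\|_\infty\ge\sqrt n$, and $\chi q$ belongs to the set $\cQ$ of
polynomials $q$ of degree less than $N'$ such that
\[
\sqrt n/2\le\|q\|_\infty\le m^2\sqrt n,\qquad
|q|\le e^{-m}w^{-4}\sqrt n\ \text{ on }\{w>R\}.
\]

\smallskip\noindent\emph{Step 2: a volume argument.}
We treat two cases together. In the case $\beta=1$, the noise is $G$, we put
$\varsigma=1$, and the polynomials have real coefficients. In the case $\beta=2$,
the noise has law $\dP_\tau$ and $\varsigma=\sqrt{1-\tau}$. We claim that, if
$x\ge e^{-m}$ and $\ell=\log(\varsigma/x)\ge5$, then
\begin{equation}\label{VOL}
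\dP\big(\exists q\in\cQ:\|\Lambda q\|\le x\big)\le
(m/\varsigma)^{C\bar m}e^{-\ell\min(\ell,n)/C}+2e^{-m^2/C}.
\end{equation}
For a fixed $q$, the vector $\Lambda q$ has a real, respectively circular,
Gaussian component with covariance $\varsigma^2\mathsf T_{n'}(|q|^2)/n$. Adding
an independent vector only decreases the Laplace transform of its squared norm.
By \eqref{SZ}, we get $\dE\,\Xi(q)\le1$, where
\[
\Xi(q)=\exp\Big(-\frac{\|\Lambda q\|^2}{x^2}
+\frac{\beta n'}2\int\log\Big(1+\frac{\varsigma^2|q|^2}{nx^2}\Big)\Big).
\]

For an angle $\alpha$, let $\zeta_j=e^{i(\alpha+2\pi j/N')}$ for $0\le j<N'$.
Define the coordinates
\[
v_j=\sqrt{\frac2{N'}}\operatorname{Re}\Big(e^{-i\pi/4}\zeta_j^{-(N'-1)/2}q(\zeta_j)\Big)
\quad(\beta=1),\qquad v_j=\frac{q(\zeta_j)}{\sqrt{N'}}\quad(\beta=2).
\]
These are the Hartley and Fourier transforms. Hence the $v_j$ are the coordinates
of $q$ in an orthonormal basis $(e_j)$, and $|v_j|\le2|q(\zeta_j)|/\sqrt n$. Call
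$j$ \emph{near} if $w(\zeta_j)\le R$. There are at most $C\bar m$ near indices.
Let $Z_\alpha=\sum_j\|\Lambda e_j\|w(\zeta_j)^{-2}$, and let $Z$ be its average
over $\alpha$. Since $Z$ is a seminorm of the noise with $\dE Z\le C$, we have
$\dP(Z>m)\le2e^{-m^2/C}$.

Put $\epsilon=\delta/8$. Let $\nu$ be the law of the following random polynomial:
$\alpha$ is uniform, the near coordinates are independent with density
proportional to $(1+|v|^2/x^2)^{-\beta(1+\epsilon)/2}$ on $\mathbb R^\beta$, and
the other coordinates vanish. Then $\dE\int\Xi\,d\nu\le1$.

Suppose that $Z\le m$ and that some $q\in\cQ$ satisfies $\|\Lambda q\|\le x$. Set
\[
\Phi=\log\Big(1+\frac{\varsigma^2|q|^2}{2nx^2}\Big),\qquad S=\int\Phi.
\]
Since $\max_{|z|=r}|q(z)|\ge r^n\|q\|_\infty$ for $r\le1$, we have
$\Phi\ge\ell/2$ somewhere on the circle $|z|=e^{-\ell/(2n)}$. As $\Phi$ is
subharmonic, Poisson's formula yields $nS\ge\ell\min(\ell,n)/C$. By Markov's
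inequality, a proportion at least $\epsilon/4$ of the angles $\alpha$ satisfy
\[
\sum_j\Phi(\zeta_j)\le(1+\epsilon)N'S\qquad\text{and}\qquad Z_\alpha\le m^2.
\]
For such an angle, consider the polynomials $q'$ whose near coordinates are within
$xm^{-4}$ of those of $q$ and whose other coordinates vanish. Their conditional
$\nu$-probability is at least
\[
(\varsigma/m)^{C\bar m}\exp\big(-\beta(1+\epsilon)^2N'S/2\big).
\]
They satisfy $\|q-q'\|\le Cx$ and
$\|\Lambda(q-q')\|\le Z_\alpha\max_j|v_j-v_j'|w(\zeta_j)^2\le Cx$. The inequality
$1+|a+b|^2/2\le(1+|a|^2)(1+|b|^2)$ then gives $\Xi(q')\ge\exp(\beta n'S/2-C)$.
Since $(1+\epsilon)^2N'\le(1-\delta/4)n'$, we obtain
\[
\int\Xi\,d\nu\ge(\varsigma/m)^{C\bar m}e^{\delta n'S/8},
\]
and \eqref{VOL} follows from Markov's inequality.

\smallskip\noindent\emph{Step 3: all values of $\tau$.}
Let $\eta>0$ be a small constant. If $\sqrt{1-\tau}\ge e^{-\eta m}$, then
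\eqref{VOL} with $\beta=2$ and $x=e^{-m}$ gives \eqref{EYM}. Otherwise, apply the
tail bound for $Z$ to the noise $G'$. Outside an event of probability
$2e^{-m^2/C}$, the design built on $G'$ maps every $q\in\cQ$ to a vector of norm at
most $Cm^5$. On $E(y,m)$, the design built on $G$ therefore maps $\chi q$ to a
vector of norm at most $e^{-\eta m/2}$. The same is true of the two polynomials
formed by the real and the imaginary parts of the coefficients of $\chi q$, and
one of them lies in $\cQ$. We conclude by \eqref{VOL} with $\beta=1$ and
$x=e^{-\eta m/2}$.
\end{proof}

Let $J=\lfloor\delta n/4\rfloor$. Denote by $\Lambda',T',K'$ the operators with
rows $J,\dots,n-1$ and $N+J$ columns, and put $\mu(\zeta)=K'(\zeta,\zeta)/J$.

\begin{lem}\label{LEMMU}
For all $\varphi\in\cP$, we have $\la K\varphi,\varphi\ra\le\int\mu|\varphi|^2$.
Consequently, $\|T^{-1}\|\prec1$ and $\sup|K(\zeta,\zeta')|\prec N$.
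\end{lem}

\begin{proof}
For $q\in\cP$ and $0\le j<J$, we have $\|\Lambda'(\zeta^jq)\|\le\|\Lambda q\|$.
Hence $\la K\varphi,\varphi\ra\le\la K'\zeta^j\varphi,\zeta^j\varphi\ra$. The sum
of the right-hand side over all $j\in\mathbb Z$ equals
$\int K'(\zeta,\zeta)|\varphi|^2$, which proves the inequality. Lemma
\ref{LEMINV}, applied with $\delta/2$, gives $\|\mu\|_\infty\prec1$.
\end{proof}

\subsection{A Christoffel-Darboux identity}

Put $\vartheta=\sqrt{n/N}$. To $q\in\cP$ we attach the column vector of polynomials
\[
F_q(z)=\Big(q(z),\ \ \vartheta\sum_{t=0}^{n-1}[\xi q]_tz^t,\ \
\vartheta\sum_{t\ge0}[\xi q]_{n+t}z^t\Big)'.
\]
Let $\mathbf K(z,y)=\sum_iF_{q_i}(z)F_{q_i}(y)^*$, where $(q_i)$ is an orthonormal
basis of $\cP$ for the norm $\|\Lambda q\|$. Its upper left entry is $K(z,y)$.

The subspace $\cP_0=\{q:F_q(0)=0\}$ has codimension at most $3$. For $q\in\cP_0$,
the polynomial $q/\zeta$ lies in $\cP$, has the same norm as $q$, and satisfies
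$F_{q/\zeta}(z)=F_q(z)/z$. Compute $\mathbf K$ from a basis adapted to $\cP_0$,
then from a basis adapted to $\cP_0/\zeta$, and subtract $z\bar y$ times the
second expression from the first. This gives
\begin{equation}\label{CD}
(1-z\bar y)\mathbf K(z,y)=U(z)\Sigma U(y)^*,\qquad
\Sigma=\operatorname{diag}(I_3,-I_3),
\end{equation}
where $U=(U_1,U_2)$ is a polynomial matrix of size $3\times6$.

For $|z|<1$, set
\[
H(z)=(1-|z|^2)\mathbf K(z,z),\qquad h(z)=\log\det H(z),\qquad L=L(z)=N(1-|z|).
\]
Let $e(\zeta)=\sqrt{1-|z|^2}/(1-\bar z\zeta)$, $k_1=0$, $k_2=\Pi e$ and
$k_3=\zeta^ne$. Then $H_{ij}=\la K\varphi_j,\varphi_i\ra$, where
\[
\varphi_1=Pe,\qquad\varphi_2=\vartheta P(\bar\xi k_2),\qquad
\varphi_3=\vartheta P(\bar\xi k_3).
\]
We have $\|k_i\|_\infty^2\le CN/L$. For $i=2,3$, the variable $\varphi_i(\zeta)$
is centered Gaussian with variance at most $\|k_i\|_\infty^2$. Writing $d$ for the
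differential with respect to the noise, we obtain for $i=1,2,3$
\begin{equation}\label{PHI}
\dE\|\varphi_i\|^2\le1,\qquad\|\varphi_i\|_\infty^2\prec N/L,\qquad
\|d\varphi_i[u]\|\le CL^{-1/2}|u|.
\end{equation}

\begin{lem}\label{LEMH}
There is $C_0$, depending only on $\delta$, such that for each $\kappa>0$ the
event
\[
\Omega_\kappa=\big\{C_0^{-1}I_3\le H(z)\le C_0I_3
\text{ whenever }L(z)\ge n^{\kappa/2}\big\}
\]
is overwhelming.
\end{lem}

\begin{proof}
The Lipschitz constant of $H$ on this disk is $\prec n^C$, so it suffices to treat
a fixed $z$. By Lemma \ref{LEMMU},
\[
H_{ii}\le\int\mu|\varphi_i|^2
=J^{-1}\operatorname{tr}\big(T'^{-1}\mathsf T_{N+J}(|\varphi_i|^2)\big).
\]
The mean of the right-hand side is bounded, by Lemma \ref{LEMINV}, the
Cauchy-Schwarz inequality and the equivalence of Gaussian moments. In
Hilbert-Schmidt norm, $dT'[u]\prec|u|$ and
$\mathsf T_{N+J}(|\varphi_i|^2)\prec\sqrt{nN/L}$. Together with \eqref{PHI}, this
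shows that its gradient is $\prec L^{-1/2}$. The upper bound follows from
\eqref{POI}.

In the same way, $\la\varphi_i,\varphi_j\ra$ and $\|\Lambda\varphi_i\|$ have
gradients $\prec L^{-1/2}$. Their means are $\mathbf 1_{i=j}+o(1)$ and $O(1)$,
respectively, since $k_2\perp k_3$ and $|z|^N\to0$. The lower bound follows from
$\|\varphi\|^4\le\la K\varphi,\varphi\ra\|\Lambda\varphi\|^2$, applied to linear
combinations of the $\varphi_i$.
\end{proof}

\subsection{Proof of Theorem \ref{THMK}}

We prove the theorem under every $\dP_\tau$. In view of Lemma \ref{LEMMU}, it
remains to show that $|\zeta-\zeta'||K(\zeta,\zeta')|\prec1$.

Let $y_j=K\varphi_j$, let $\mathbf y=(y_1,y_2,y_3)$, and denote the Poisson kernel
by $\pi_z(\zeta)=(1-|z|^2)/|1-\bar z\zeta|^2$. For $\zeta\in\dT$, let $\mathbf u$
be the first row of $U(\zeta)$. On $\Omega_\kappa$, define
\[
\psi_\zeta(z)=\mathbf u\,\Sigma U(z)^*H(z)^{-1}U(z)\Sigma\,\mathbf u^*.
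\]
By \eqref{CD} and Bessel's inequality,
\begin{equation}\label{BES}
\pi_z(\zeta)\psi_\zeta(z)=\mathbf y(\zeta)H(z)^{-1}\mathbf y(\zeta)^*\le K(\zeta,\zeta).
\end{equation}

\smallskip\noindent\emph{Step 1: a Harnack inequality.}
For a fixed $\varrho\in(0,1)$, let $\mathcal M_\varrho h(z)$ be the mean of
$h\big((z+x)/(1+\bar zx)\big)$ over $|x|=\varrho$. We claim that, on
$\Omega_\kappa$ and for $L(z)\ge n^\kappa$,
\begin{gather}
(1-|z|^2)\,|\nabla_z\psi_\zeta(z)|\le\frac2\varrho
\Big(1-e^{\mathcal M_\varrho h(z)-h(z)}\Big)^{1/2}\psi_\zeta(z),\label{HAR}\\
|\zeta-\zeta'||K(\zeta,\zeta')|\le2\big(\psi_\zeta(z)\psi_{\zeta'}(z)\big)^{1/2}.
\label{OFF}
\end{gather}
Nothing changes if $U$ is multiplied on the right by a constant matrix that
preserves the form $\Sigma$. Since $H(z)>0$, we may thus assume that $U_2(z)=0$ at
the given point. Write $\mathbf u=(\mathbf u_1,\mathbf u_2)$. Identity \eqref{CD}
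gives $\mathbf u\Sigma\mathbf u^*=0$, so that
$|\mathbf u_1|^2=|\mathbf u_2|^2=\psi_\zeta(z)$. This implies \eqref{OFF}.

Wherever $H>0$, the matrix $U_1$ is invertible and $B=U_1^{-1}U_2$ is a
holomorphic strict contraction. Moreover,
\begin{gather*}
h=\log|\det U_1|^2+\log\det(I_3-BB^*),\\
\psi_\zeta=(\mathbf u_1-\mathbf u_2B^*)(I_3-BB^*)^{-1}(\mathbf u_1-\mathbf u_2B^*)^*.
\end{gather*}
As $B(z)=0$, the left-hand side of \eqref{HAR} is at most
$2\|B_1\|\psi_\zeta(z)$, where $B_1=(1-|z|^2)B'(z)$. Parseval's identity gives
$\mathcal M_\varrho(BB^*)(z)\ge\varrho^2B_1B_1^*$. Since $\log|\det U_1|$ is
harmonic and $\log\det$ is concave,
\[
\mathcal M_\varrho h(z)-h(z)\le\log\det(I_3-\varrho^2B_1B_1^*)
\le\log(1-\varrho^2\|B_1\|^2).
\]
This proves \eqref{HAR}. The same computation shows that $h$ is superharmonic
wherever $H>0$.

\smallskip\noindent\emph{Step 2: a small gain.}
On $\Omega_\kappa$ we have $|h|\le3\log C_0$. Choose $\varrho^4=1-C_0^{-6}$ and
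put $\eta=1-\varrho$, which does not depend on $\kappa$. Let $r=1-n^\kappa/N$, and
let $\mathsf d$ be the distance associated with the metric $|dz|/(1-|z|^2)$. For
$|z|\le r$, we integrate \eqref{HAR} along the geodesic from $z$ to $r\zeta$ and
find
\[
\psi_\zeta(z)\le e^{2(1-\eta)\mathsf d(z,r\zeta)}\psi_\zeta(r\zeta).
\]
Now $\psi_\zeta(r\zeta)\le(1-r)K(\zeta,\zeta)$ by \eqref{BES}, and
\[
e^{2\mathsf d(z,r\zeta)}\le\frac{4|1-r\bar z\zeta|^2}{(1-|z|^2)(1-r^2)}
\le\frac{16}{(1-r)\pi_z(\zeta)}.
\]
Therefore $\pi_z(\zeta)\psi_\zeta(z)\le32K(\zeta,\zeta)(n^\kappa/L)^\eta$. Insert
this in \eqref{BES}, and also in \eqref{OFF} with
$z=(1-|\zeta-\zeta'|/2)\zeta$. When $L<n^\kappa$, use instead the bounds
$\|y_j\|_\infty^2\prec N$ and $|K|\prec N$. Since $\kappa$ is arbitrary, we obtain,
uniformly on $\dT$ and for $L\ge1$,
\begin{equation}\label{GAIN}
\|y_j\|_\infty^2\prec NL^{-\eta},\qquad
|K(\zeta,\zeta')|\prec N(1+N|\zeta-\zeta'|)^{-\eta}.
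\end{equation}
Convolution with $\omega$ preserves the second bound up to a logarithm. It
therefore holds also for the kernel of $W=K\bar\xi\Pi$.

\smallskip\noindent\emph{Step 3: concentration.}
We have
\[
dH_{ij}[u]=\la d\varphi_j[u],y_i\ra+\la y_j,d\varphi_i[u]\ra
-\la\xi_uy_j,\Lambda y_i\ra-\la\Lambda y_j,\xi_uy_i\ra.
\]
Hence $|\nabla H_{ij}|\prec L^{-\eta/2}$, by \eqref{PHI} and \eqref{GAIN}. Next,
$\partial_t\varphi_j=0$ and $\partial_t\Lambda^*=0$, so that
$\partial_ty_j=-n^{-1/2}W\zeta^ty_j$ and $\partial_tW=-n^{-1/2}W\zeta^tW$. With
$y_i'=\Lambda y_i-\vartheta k_i$, it follows that
\[
\Big|\sum_t\partial_t^2H_{ij}\Big|
=\frac2n\Big|\sum_t\la\zeta^tW\zeta^ty_j,y_i'\ra\Big|
\le\frac Cn\iint|W(\zeta,\zeta')|\,\omega(\zeta\zeta')\,|y_j(\zeta')||y_i'(\zeta)|.
\]
Here $\|y_j\|\prec1$, $\|y_i'\|\prec\vartheta$ and
$\|y_i'\|_\infty^2\prec\vartheta^2NL^{-\eta}$. Let $\ell=L^{\eta/2}$. By Young's
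inequality, the region $|\zeta-\zeta'|>\ell/N$ contributes
$\prec(\vartheta N/n)\ell^{-\eta}$. On the complementary region, the integral of
$\omega(\zeta\zeta')$ is at most $C(\ell/N)\log n$, so this region contributes
$\prec(\vartheta N/n)\ell L^{-\eta}$. Note that $\vartheta N\le n$. As $H$ is
Hermitian, the same bounds hold for $\bar\partial_t$. By \eqref{POI} and
\eqref{INT},
\begin{equation}\label{CONC}
H(z)-\dE_0H(z)\prec L^{-\eta^2/2}\qquad\text{under every }\dP_\tau.
\end{equation}

\smallskip\noindent\emph{Step 4: the full gain.}
Fix $\kappa>0$. If $N\le n^\kappa$, then $|K|\prec n^\kappa$, so assume that
$N>n^\kappa$. The transformations \eqref{ROT} preserve $\Omega_\kappa$ and rotate
$h$. Thus $\bar h(z)=\dE_0[h(z)\,|\,\Omega_\kappa]$ is bounded, radial and
superharmonic on $\{L\ge n^{\kappa/2}\}$. It is therefore a nonincreasing function
of $x=\mathsf d(0,z)$. By \eqref{CONC}, $h(z)-\bar h(z)\prec n^{-\kappa\eta^2/4}$
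on $\Omega_\kappa$. Consequently, for $|z|\le r$,
\[
0\le h(z)-\mathcal M_{1/2}h(z)\le\bar h(x)-\bar h(x+1)+O_\prec(n^{-\kappa\eta^2/4}).
\]
The integral of $\bar h(x)-\bar h(x+1)$ over $0\le x\le\mathsf d(0,r)$ telescopes
and is bounded, while $\mathsf d(0,r)\le\log n$. Integrate \eqref{HAR} with
$\varrho=1/2$ along $[0,r\zeta]$, using the Cauchy-Schwarz inequality for the main
term and Minkowski's inequality for the error. For each $\zeta$, we obtain on an
overwhelming event
\[
\psi_\zeta(0)\le e^{C\sqrt{\log n}}\,\psi_\zeta(r\zeta)
\le e^{C\sqrt{\log n}}\,n^\kappa\|T^{-1}\|.
\]
By \eqref{OFF} at $z=0$, we get $(\zeta-\zeta')K(\zeta,\zeta')\prec n^\kappa$.
Nikolskii's inequality in both variables makes this bound uniform. Since $\kappa$
is arbitrary, the theorem is proved. \qed

\section{PROOFS OF THE PARTIAL AUTOCORRELATION RESULTS}

By stationarity, Theorem \ref{THMK} holds for any interval $I\subset[-n,n]$ of at
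least $n/2$ rows and any interval of lags in $[-n,n]$, provided that the ratio of
their lengths stays away from $1$ and below it. We keep the letters $\Pi$, $T$ and
$K$ for the corresponding operators, and we decrease $\delta$ when needed.

\subsection{Local fields}

Let $V'$ be an independent copy of $V$. For a direction $u=(u_1,u_2)$ in the space
of the pairs $(V,V')$, put $m_u=|\xi_{u_1}|+|\xi_{u_2}|$ and
$\wt m_u=m_u+\omega*m_u$. A function $Y$ on $\dT$ depending on $(V,V')$ is a
\emph{local field} if there is $\Theta\prec1$ such that, for all directions $u,u'$,
\[
|Y|\le\Theta,\qquad|dY[u]|\le\Theta\,\wt m_u,\qquad
\int|d^2Y[u,u']|\le\Theta\int\wt m_u\wt m_{u'}.
\]
The monomials and $\xi$ are local. Sums, products and conjugates of local fields
are local. So are their projections onto intervals of $O(n)$ frequencies, because
$\omega*\wt m_u\le C(\log n)\wt m_u$. If $Y$ is local, then so is $Z=KY$. Indeed,
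with $\mathcal T=\bar\xi\Pi\xi$,
\begin{align*}
dZ[u]&=K\big(dY[u]-d\mathcal T[u]Z\big),\\
d^2Z[u,u']&=K\big(d^2Y[u,u']-d^2\mathcal T[u,u']Z
-d\mathcal T[u]\,dZ[u']-d\mathcal T[u']\,dZ[u]\big),
\end{align*}
and the kernel of $K$ is $\prec\omega(\zeta/\zeta')$ by Theorem \ref{THMK}.
Finally, a local field $Y(V)$ remains local when it is evaluated at
$\lambda V+\sqrt{1-\lambda^2}\,V'$, with $0\le\lambda\le1$. We denote this
evaluation by $Y^\lambda$.

\begin{lem}\label{LEMLOC}
If $Z$ is the integral of a local field, then
\[
Z-\dE_\tau Z\prec n^{-1/2},\qquad\dE_\tau Z-\dE_0Z\prec n^{-1},\qquad
\|\nabla^2Z\|_{\mathrm{op}}\prec n^{-1}.
\]
\end{lem}

\begin{proof}
The first and third bounds follow from $\|\wt m_u\|\le Cn^{-1/2}(\log n)|u|$ and
\eqref{POI}. For the second, let $\zeta_j$ run over the roots of unity of order
$6n$, and let $e_j=(6n)^{-1/2}(\zeta_j^{-t})_t$. For either copy of the noise,
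$\sum_t\partial_t^2=\sum_j\partial_{e_j}\partial_{\bar e_j}$, where
$\partial_e=\sum_te_t\partial_t$. We have
$\wt m_{e_j}\prec\omega(\cdot/\zeta_j)/n$ and
$\wt m_{\bar e_j}\prec\omega(\cdot\,\zeta_j)/n$. Hence
\[
\sum_t\partial_t^2Z\prec n^{-2}\sum_j\omega(\zeta_j^2)\prec n^{-1}.
\]
The same holds for $\bar\partial_t$, and we apply \eqref{INT}.
\end{proof}

\subsection{Gaussian approximation for white noise}

Let $x_j=\Pi(\xi\zeta^j)$ be the normalized column of lag $j$. Let
$M_p=\Pi-\Pi\xi K\bar\xi\Pi$ be the residual projection for the lags $1,\dots,p$,
and set
\[
\cB_p=\{x_0\}\cup\{x_j:p<j\le n\}\cup\{\zeta^t:t\in I\}.
\]
With $t$ an endpoint of $I$, define
\begin{gather*}
s_p=\|M_px_0\|^2,\qquad\wt s_p=\|M_px_{p+1}\|^2,\qquad\gamma_p=\|M_p\zeta^t\|^2,\\
A_p=\la M_px_0,x_{p+1}\ra,\qquad R_p=\la M_px_0,\zeta^t\ra.
\end{gather*}
These are integrals of local fields. By time reversal, $s_p$ and $\wt s_p$ have
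the same law, and the law of $\gamma_p$ is the same at both endpoints. The
reciprocals of $s_p$ and $\wt s_p$ are diagonal entries of inverse Gram matrices.
Also, $1/\gamma_p-1$ is the value, at row $t$ of the design, of the quadratic form
given by the inverse Gram matrix of the other rows. The three reciprocals are thus
$\prec1$.

If $y\ne y'$ belong to $\cB_p$, the transformations \eqref{ROT} multiply
$\la M_py,y'\ra$ by a nontrivial character, so its $\dP_0$-mean vanishes. Lemma
\ref{LEMLOC} and one step of Gram-Schmidt orthogonalization give
\begin{align}
\la M_py,y'\ra&\prec n^{-1/2}&&(y\ne y'\text{ in }\cB_p),\label{ORTH}\\
\la M_{p+1}y,y'\ra-\la M_py,y'\ra&\prec n^{-1}&&(y,y'\in\cB_{p+1}).\label{STEP}
\end{align}
The character of $A_p$ is $e^{i(p+1)\alpha}$, and that of $R_p$ is
$e^{i(t\alpha+\alpha')}$. The next lemma follows the covariance method of
\cite{Chat,NP}.

\begin{lem}\label{LEMCLT}
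Let $Z_i$ be variables of type $A_p$ or $R_p$, with distinct characters, and let
$w_i$ be real numbers with $\sum|w_i|\le C$. Then
\[
\dE_1\exp\Big(i\sqrt n\sum_iw_iZ_i\Big)
=\exp\Big(-\frac n2\sum_iw_i^2\,\dE_0|Z_i|^2\Big)+O_\prec(n^{-1/2}).
\]
\end{lem}

\begin{proof}
Write $Z=\la f,g\ra$ with $f=M_px_0=\Pi\xi a$. For $A_p$, we take
$g=M_px_{p+1}=\Pi\xi b$. For $R_p$, we take $g=M_p\zeta^t=\zeta^t+\Pi\xi b$. Here
$a-1$, and $b-\zeta^{p+1}$ or $b$ respectively, lie in the span of
$\zeta,\dots,\zeta^p$. By the normal equations,
\[
dZ[u]=\la\xi_ua,g\ra+\la f,\xi_ub\ra.
\]
In terms of the local fields $Y_-=\bar ag$ and $Y_+=f\bar b$, this reads
$\sqrt n\,\overline{\partial_tZ}=[Y_-]_t$ and $\sqrt n\,\bar\partial_tZ=[Y_+]_t$.
We use the Gaussian covariance formula \cite{NP}
\[
\operatorname{Cov}(Z,Z')=\int_0^1\dE\la\nabla Z,(\nabla Z')^\lambda\ra\,d\lambda.
\]
Under $\dP_0$ it gives
\begin{equation}\label{VAR}
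n\dE_0|Z|^2=\int_0^1\dE_0\big[\la Y_-,Y_-^\lambda\ra+\la Y_+,Y_+^\lambda\ra\big]\,d\lambda.
\end{equation}
Under $\dP_1$, the gradient of $\sqrt nZ$ is the sequence of Fourier coefficients
of $Y_-+Y_+$. Consider therefore, under every $\dP_\tau$,
\[
\Gamma_{ij}(\lambda)=\la Y_{i,-}+Y_{i,+},\,Y_{j,-}^\lambda+Y_{j,+}^\lambda\ra.
\]
If $Z$ has character $\chi$, then \eqref{ROT} rotates $Y_\pm$ and multiplies it by
$e^{i\alpha'}\chi^{\pm1}$. The characters $\chi_i^{\pm1}$ are all distinct. So, by
\eqref{VAR}, the $\dP_0$-mean of $\int_0^1\Gamma_{ij}\,d\lambda$ is
$\mathbf 1_{i=j}\,n\dE_0|Z_i|^2$. By Lemma \ref{LEMLOC}, this integral equals that
constant up to $O_\prec(n^{-1/2})$ under $\dP_1$, and $\dE_1Z_i\prec n^{-1}$.

Let $\Phi$ be the characteristic function of $S=\sqrt n\sum w_iZ_i$ under $\dP_1$.
The covariance formula, applied to $e^{ixS}$ and $S$, now yields
\[
\Phi'(x)=-x\Big(n\sum_iw_i^2\,\dE_0|Z_i|^2\Big)\Phi(x)+O_\prec(n^{-1/2})
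\]
for $0\le x\le1$. It remains to integrate.
\end{proof}

\subsection{Convergence of the variances}

In this subsection and the next, we work under $\dP_0$, with
$I=\{0,\dots,n-1\}$.

\begin{lem}\label{LEMVAR}
There is a continuous function $v\ge0$ on $[0,1)$ such that, with $c=p/n$ and
uniformly in $c\le1-\delta$,
\begin{align*}
\dE s_p&=s(c)+O_\prec(n^{-1/20}),&n\dE|A_p|^2&=v(c)s(c)^2+O_\prec(n^{-1/20}),\\
\dE\gamma_p&=\gamma(c)+o(1),&n\dE|R_p|^2&=(1+cv(c))s(c)\gamma(c)+o(1).
\end{align*}
\end{lem}

\begin{proof}
Set
\[
v_n(p)=n\,\dE[\log s_p-\log s_{p+1}],\qquad
w_n(p)=n\,\dE[\log\gamma_p-\log\gamma_{p+1}].
\]
We have $s_{p+1}=s_p-|A_p|^2/\wt s_p$. By stationarity, $\gamma_{p+1}$ has the law
of $\gamma_p-|R_p|^2/s_p$. Expanding the logarithms and using Lemma \ref{LEMLOC},
we obtain
\begin{equation}\label{VW}
v_n(p)=\frac{n\dE|A_p|^2}{(\dE s_p)^2}+O_\prec(n^{-1/2}),\qquad
w_n(p)=\frac{n\dE|R_p|^2}{\dE s_p\,\dE\gamma_p}+O_\prec(n^{-1/2}).
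\end{equation}
Similarly, $\dE\log s_p$ and $\dE\log\gamma_p$ are within $O_\prec(n^{-1/2})$ of
$\log\dE s_p$ and $\log\dE\gamma_p$.

\smallskip\noindent\emph{Step 1: slow variation.}
We claim that, for $j\ge1$,
\begin{equation}\label{SLOW}
|v_n(p+j)-v_n(p)|+|w_n(p+j)-w_n(p)|\prec\sqrt{j/n}.
\end{equation}
We may assume that $j\le\delta n/4$. By \eqref{STEP}, \eqref{VAR} and \eqref{VW},
it suffices to show that $Y_\pm$ change by $O_\prec(\sqrt{j/n})$ in $L^2(\dT)$, up
to multiplication by a fixed monomial.

When $p$ becomes $p+j$, the squared norm of the change of $f$ is
$s_p-s_{p+j}\prec j/n$. Since $\|T^{-1}\|\prec1$, the same bound holds for $a$. In
the case of $R_p$, this argument applies also to $g$ and $b$.

In the case of $A_p$, the polynomial $\zeta^{-j}b_{p+j}$ solves the regression of
lag $p+1$ on the lags $1-j,\dots,p$ over the rows $I-j$. Deleting the lags
$1-j,\dots,0$ changes it by $O_\prec(\sqrt{j/n})$, by the previous argument with
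time reversed. It remains to pass from the rows $I-j$ to the rows $I$, through
their intersection. If $b'$ and $b''$ are the solutions for rows $I'\subset I''$,
their minimality gives
\[
\sum_{t\in I'}\big|[\xi(b''-b')]_t\big|^2\le\sum_{t\in I''\setminus I'}\big|[\xi b']_t\big|^2.
\]
Each $[\xi b']_t$ is the integral of a local field and is odd in $V$, so it is
$\prec n^{-1/2}$. Thus $\zeta^{-j}b_{p+j}-b_p$ and $\zeta^{-j}g_{p+j}-g_p$ are
$\prec\sqrt{j/n}$ in $L^2(\dT)$. All these fields being $\prec1$ uniformly,
\eqref{SLOW} follows.

\smallskip\noindent\emph{Step 2: the log-determinant.}
Let $F_n(c)=-n^{-1}\dE\log\det T$ with $N=\lfloor cn\rfloor$. Since
$\dE\log\det T=\sum_{p<N}\dE\log s_p$ and $\dE\log s_0=O(1/n)$,
\begin{equation}\label{FN}
F_n(c)=\int_0^c(c-x)\,v_n(\lfloor nx\rfloor)\,dx+O_\prec(n^{-1}).
\end{equation}
We show that
\begin{equation}\label{CAU}
F_n(c)-F_{n'}(c)\prec n^{-1/4}\qquad(n\le n'\le2n),
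\end{equation}
by a localization in frequency similar to that of \cite{SV}. Fix $\veps>0$. For a
Hilbert-Schmidt operator $Q$ with singular values $\sigma_i$, put
$\Psi(Q)=\sum_i\log\max(1,n^\veps\sigma_i^2)$. On an overwhelming event,
$\log\det T=\Psi(\Lambda)-\veps N\log n$. The $\ell^2$ distance between the
singular values of two operators is at most their Hilbert-Schmidt distance
\cite{Mirsky}. Hence
\[
|\Psi(Q)-\Psi(Q')|\le n^\veps\big(\|Q\|_{HS}+\|Q'\|_{HS}\big)\|Q-Q'\|_{HS}.
\]

Write $\zeta=e^{ix/n}$ and let $\ell=\sqrt n$. Cut $[0,2\pi n)$ into
$\lfloor n/\ell\rfloor$ intervals of length $2\pi\ell$ and a remainder. In the
variable $x$, the kernels of $\Pi$ and $P$ are $O(1/(1+\text{distance}))$. Keeping
only their diagonal blocks therefore changes $\Lambda$ by
$O((n/\ell)\log n+\ell)$ in mean squared Hilbert-Schmidt norm. By \eqref{ROT}, the
resulting blocks have a common law.

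On $[0,2\pi\ell]^2$, the two kernels are within $O(\ell/n)$ of
$(2\pi)^{-1}\int e^{iu(x-y)}du$, taken over $[0,1]$ and $[0,c]$ respectively.
Realize $V_t/\sqrt n$ as the increment on $[t/n,(t+1)/n]$ of a complex Brownian
motion $\mathcal W$. Then $\xi(e^{ix/n})$ is within $O(\ell/n)$ of
$\int_{-3}^3e^{iux}d\mathcal W(u)$ in $L^2(\dP_0)$. So the first block is within
$O(\ell^2/n)$, in root mean squared Hilbert-Schmidt norm, of an operator $Q$ whose
law depends only on $\ell$ and $c$. We conclude that
\[
n^{-1}\dE\Psi(\Lambda)=\ell^{-1}\dE\Psi(Q)+O(n^{\veps-1/4}\log n).
\]
The same computation applies to $n'$, with the same $\ell$ and $\Psi$. This proves
\eqref{CAU}.

\smallskip\noindent\emph{Step 3: differentiation.}
By \eqref{SLOW} and \eqref{FN}, with $x=n^{-1/10}$,
\[
v_n(\lfloor nc\rfloor)=x^{-2}\big(F_n(c+2x)-2F_n(c+x)+F_n(c)\big)+O_\prec(n^{-1/20}).
\]
The same holds for $n'$ with the same $x$. By \eqref{CAU} and a dyadic summation,
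$v_n(\lfloor nc\rfloor)=v(c)+O_\prec(n^{-1/20})$ for some function $v\ge0$. From
\eqref{SLOW}, $|v(c)-v(c')|\prec n^{-1/20}+|c-c'|^{1/2}$ for all large $n$, so $v$
is continuous. Summing $v_n$ and using \eqref{VW} gives the first line of the
lemma. In addition, $F_n=F+O_\prec(n^{-1/4})$ with
$F(c)=\int_0^c(c-x)v(x)\,dx$.

The unnormalized Gram matrix with $n$ rows and $p$ columns has mean
log-determinant
\[
\Delta(n)=p\log n-nF(p/n)+O_\prec(n^{3/4}).
\]
Deleting the last row multiplies the determinant by $\gamma_p$, so that
$\Delta(n)-\Delta(n-1)=-\dE\log\gamma_p$. These increments are nonincreasing in
$n$, because adding a row at the other end can only increase $\gamma_p$. Comparing
with difference quotients of step $\lfloor n^{7/8}\rfloor$ on both sides, we find
\[
-\dE\log\gamma_p=c-F(c)+cF'(c)+O_\prec(n^{-1/8})=-\log\gamma(c)+O_\prec(n^{-1/8}).
\]
Finally, we average $w_n$ over $\lfloor n^{15/16}\rfloor$ consecutive orders and
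use \eqref{SLOW}. This gives $w_n(p)=1+cv(c)+o(1)$, and \eqref{VW} completes the
proof.
\end{proof}

\subsection{Properties of the function $v$}

\begin{lem}\label{LEMPOS}
We have $v(c)>0$ for all $c\in[0,1)$.
\end{lem}

\begin{proof}
Suppose that $v(c)=0$ and let $p=\lfloor cn\rfloor$. Let $m_k$ be the squared norm
of the component of $\sqrt nA_p$ in the Wiener chaos of order $k$. Lemma
\ref{LEMVAR} gives $\sum m_k\prec n^{-1/20}$. Lemma \ref{LEMLOC} gives
$\sum k(k-1)m_k=n\dE\|\nabla^2A_p\|_{HS}^2\prec1$. By the Cauchy-Schwarz
inequality,
\begin{equation}\label{SMALL}
\dE\|\bar ag\|^2\le n\dE|\nabla A_p|^2=\sum km_k\prec n^{-1/40}.
\end{equation}

Let $\kappa=1/200$, let $\veps$ be much smaller, and let
$J=\lfloor\delta n/4\rfloor$. If $\chi$ is a polynomial of degree less than $J$,
then $\chi g$ and $\xi\chi b$ have the same coefficients at $J,\dots,n-1$. By Lemma
\ref{LEMMU}, on an overwhelming event,
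$\mathsf T_J(|g|^2)\ge n^{-\veps}\mathsf T_J(|b|^2)$ and $|a|,|g|\le n^\veps$. As
$b$ is monic, $\int\log|b|\ge0$, and \eqref{SZ} gives
$\det\mathsf T_J(|g|^2)\ge n^{-\veps J}$.

Now $\|\chi g\|^2$ is the average of $|\chi g|^2$ over any grid of $2n$ equally
spaced points. If fewer than $J/2$ points of such a grid had $|g|>n^{-\kappa}$,
then at least $J/2$ eigenvalues of $\mathsf T_J(|g|^2)$ would be at most
$n^{-2\kappa}$. The others are at most $n^{2\veps}$, so this contradicts the bound
on the determinant. Averaging over the grids, we see that $\{|g|>n^{-\kappa}\}$
has measure at least $J/(4n)$.

On the other hand, $a(0)=1$ implies $\int\log|a|\ge0$, so
$\{|a|\le n^{-\kappa}\}$ has measure at most $\veps/\kappa$. For $\veps$ small
enough, we get $\|\bar ag\|^2\ge n^{-4\kappa}/C$ on an overwhelming event, which
contradicts \eqref{SMALL}.
\end{proof}

\begin{lem}\label{LEMEXP}
We have $v(0)=1$, and \eqref{EXP} holds.
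\end{lem}

\begin{proof}
The first claim follows from $n\dE|A_0|^2=1$. For small $c$, take
$n=\lceil c^{-100}\rceil$ and $p=\lfloor cn\rfloor$. Let $T=\mathrm{Id}+Q$ be the
Gram matrix of the lags $0,\dots,p$, so that $1/s_p=(T^{-1})_{00}$. The entries of
$Q$ are centered. By Wick's formula, for $l\ge2$ the joint cumulant of
$Q_{i_1j_1},\dots,Q_{i_lj_l}$ vanishes unless $\sum_k(i_k-j_k)=0$, in which case
it equals $(l-1)!\,n^{1-l}(1+O(c))$. In the cumulant expansion of
$\dE(Q^l)_{00}$, a partition into $k$ blocks thus contributes $O(c^{l-k})$. We find
\begin{gather*}
\dE(Q^2)_{00}=(p+1)/n,\qquad\dE(Q^3)_{00}=2c^2+O(c^3),\\
\dE(Q^4)_{00}=\tfrac52c^2+O(c^3),\qquad\dE(Q^6)_{00}=O(c^3).
\end{gather*}
For the fourth power, the three pairings of $Q_{0i}Q_{ij}Q_{jk}Q_{k0}$ impose
$j=0$, $i=k$ and $j=i+k$, and contribute $c^2$, $c^2$ and $c^2/2$. We now use
\[
T^{-1}=\sum_{l=0}^4(-Q)^l-Q^2T^{-1}Q^3.
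\]
By Lemma \ref{LEMMU} and the Cauchy-Schwarz inequality, the last term contributes
$O(n^\veps c^{5/2})$ to $\dE(T^{-1})_{00}$, for every $\veps>0$. Lemmas
\ref{LEMLOC} and \ref{LEMVAR} then give $1/s(c)=1+c+c^2/2+o(c^2)$, which is
\eqref{EXP}.
\end{proof}

\subsection{Proof of Theorems \ref{THMPHI} and \ref{THMRES}}

We return to the process \eqref{AR} under $\dP_1$. For a power series $\psi$, write
$x(\psi)=\sum_j\psi_jx_j$, where $x_j=n^{-1/2}(V_{t-j})_{t\in I}$. The normalized
column of lag $j$ of $X$ is $x(\zeta^j/\theta)$. The series below have
exponentially decaying coefficients. We keep their first $(\log n)^2$ terms, at a
cost $\prec n^{-k}$ for every $k$.

Let $p\ge p_*$ and $q=p-p_*$. The lags $1,\dots,p$ of $X$ span the same space as
\[
x_1,\dots,x_q\qquad\text{and}\qquad x(\zeta^{q+j}/\theta),\quad1\le j\le p_*.
\]
Modulo this space, lag $0$ of $X$ equals $x_0$, and lag $p+1$ equals
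$x(\zeta^{q+1}\beta)$, where
\[
\beta(\zeta)=\frac{\zeta^{p_*}\theta(1/\zeta)}{\theta(\zeta)}=\sum_{j\ge0}\beta_j\zeta^j.
\]
We have $|\beta|=1$ on $\dT$, and $\beta$ is orthogonal to $\zeta^j/\theta$ for
$0\le j<p_*$.

By \eqref{ORTH}, \eqref{STEP} and Lemma \ref{LEMLOC}, the Gram matrix of $M_qx_0$
and of the retained columns $M_qx_j$, $j>q$, equals $\dE_0s_q$ times the identity,
up to $O_\prec(n^{-1/2})$ in each entry. Thus, after applying $M_q$, the $p_*$
additional regressors have an inverse Gram matrix which is bounded on an
overwhelming event. Their inner products with $x_0$, $x(\zeta^{q+1}\beta)$ and
$\zeta^t$ are $\prec n^{-1/2}$. Projecting them out therefore changes the inner
products among these three vectors by $O_\prec(n^{-1})$ only.

Using \eqref{STEP} once more, we obtain for the fit of order $p$
\begin{gather*}
\wh\sigma_n^2=s(p/n)+o_P(1),\qquad
\sqrt n\,\wh\phi_{p+1}=\frac{\sqrt n}{s(p/n)}\sum_j\beta_jA_{q+j}+o_P(1).
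\end{gather*}
Moreover, at an endpoint of $I$, the residual is $\sqrt nR_q+o_P(1)$ and the
leverage is $1-\gamma(p/n)+o_P(1)$. By the leave-one-out identity, each of
$\wh\veps_0$ and $\wh\veps_{n+1}$ is the residual of the fit which includes that
row, divided by one minus its leverage.

The variables $A_{q+j}$ and the four variables of type $R_q$ have distinct
characters, so Lemma \ref{LEMCLT} applies to any linear combination of our
statistics. Their variances are given by Lemma \ref{LEMVAR}. Since $|\beta|=1$, we
have $\sum_j\beta_j\beta_{j+l}=\mathbf 1_{l=0}$. By the continuity of $v$ and $s$,
the limiting covariance matrix is therefore the diagonal matrix stated in
\eqref{CLTPHI} and \eqref{CLTRES}. Lemmas \ref{LEMPOS} and \ref{LEMEXP} give the
remaining properties of $v$. \qed

\section{PROOFS OF THE DURBIN-WATSON STATISTIC RESULTS}

\subsection{Proof of Theorem \ref{THMDW}}

The residuals are orthogonal to the lags $1,\dots,p$. Hence
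\[
\sum_{k=1}^n\wh\veps_k\wh\veps_{k-1}=-\wh\theta_p\sum_{k=1}^n\wh\veps_kX_{k-p-1}.
\]
Expanding the numerator of $\wh D_n$, we obtain the exact identity
\[
n\big(\wh D_n-2\big)=\frac1{\wh\sigma_n^2}\Big(2\wh\theta_p\sum_{k=1}^n\wh\veps_kX_{k-p-1}
+2\wh\veps_0\wh\veps_1-\wh\veps_1^{\,2}-\wh\veps_n^{\,2}\Big).
\]
The forward and backward residual variances of orders $p-1$ and $p$ all converge
to $\sigma^2s(c)$, by the proof of Theorem \ref{THMRES} and time reversal.
Consequently, $\wh\theta_p=\wh\phi_p(1+o_P(1))$ and
\[
\sum_{k=1}^n\wh\veps_kX_{k-p-1}=n\wh\sigma_n^2\,\wh\phi_{p+1}(1+o_P(1)).
\]
The result follows from the joint convergence of \eqref{CLTPHI} and
\eqref{CLTRES}. \qed

\subsection{Proof of Theorems \ref{THMT} and \ref{THMF}}

The quantity $n\wh W_n$ is the ratio of $n\wh\sigma_n^2/(n-p)$ to the residual
variance of the regression of lag $1$ on the lags $2,\dots,p$. By stationarity, the
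latter converges to $\sigma^2s(c)$. Hence $n\wh W_n\limp1/(1-c)$.

Almost surely $\wh\theta_p\ne0$. Modulo the lags $1,\dots,p$, the vectors
$(\wh\veps_k)$ and $(\wh\veps_{k-1})$ equal $(X_k)$ and
$-\wh\theta_p(X_{k-p-1})$. Therefore
\[
\wh t_n^{\,2}=(n-p-2)\,\frac{\wt\phi^{\,2}}{1-\wt\phi^{\,2}},
\]
where $\wt\phi$ is the partial autocorrelation of order $p+1$ computed on the rows
$2,\dots,n$. Theorem \ref{THMPHI} gives the limit of $\wh t_n^{\,2}$.

Finally, Theorem \ref{THMF} follows from \eqref{CLTPHI} at the orders
$p+1,\dots,p+k+1$, because the common variance $v(c)$ is positive and cancels in the
ratio. \qed

\end{document}
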